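\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Fq}{\mathcal{F}_q}
\newcommand{\Gp}{\mathcal{G}_p}
\newcommand{\Em}{\mathcal{E}_m}
\newcommand{\Eh}{\hat{\mathcal{E}}_m^p}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the error bound for signal recovery via generalized
sampling and functional principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the main error bound
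for GS-FPCA, Gataric's method for recovering a function from low-resolution
measurements with the help of a high-resolution training set. One operator
identity compares the empirical principal subspace with the true one, in place
of Galerkin eigenvalue theory and the Davis--Kahan theorem. Pythagoras' theorem
controls the reconstruction, and one Chernoff bound controls all the
randomness. The bound is false as originally printed: its noise term cannot
decay with the number of measurements, and plain least squares can lose a
factor comparable to the condition number of the sampling basis. We show by
examples that both corrections are necessary, and we prove the corrected bound
in the original generality, with explicit constants and a smaller sampling
error.
\end{abstract}

\section{Introduction}

Let $D\subseteq\mathbb{R}^d$ be compact and put $\cH:=\mathcal{L}_2(D;\CC)$.
We write $Q_{\cV}$ for the orthogonal projection onto a closed subspace $\cV$,
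and $\|\cdot\|$ for the norms of both vectors and operators. Fix an orthonormal
basis $\{\varphi_\ell\}_{\ell\in\mathbb N}$, a Riesz basis
$\{\psi_k\}_{k\in\mathbb N}$ and a Gaussian measure $P$ on $\cH$, and set
$\Gp:=\mathrm{span}\{\varphi_1,\ldots,\varphi_p\}$ and
$\Fq:=\mathrm{span}\{\psi_1,\ldots,\psi_q\}$. The word ``Gaussian'' always
refers to the underlying real space, so real-valued fields are included. An
$\cH$-valued random field $F$ is to be estimated from two sets of data:
\begin{itemize}
\item[(i)] the low-resolution measurements
\[
\ip{F}{\psi_k}+W_k,\qquad k=1,\ldots,q,
\]
where the real and imaginary parts of the $W_k$ are i.i.d.\ $N(0,\sigma^2/2)$;
\item[(ii)] the high-resolution training observations
\[
Y_i:=Q_{\Gp}F_i+Z_i,\qquad i=1,\ldots,n,
\]
where $F_i\sim P$ and the $Z_i$ are identically distributed centred Gaussian
vectors in $\Gp\cong\CC^p$ with covariance $\tilde\sigma^2I_p$.
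\end{itemize}
The $F_i$, the $Z_i$ and $W:=(W_1,\ldots,W_q)$ are mutually independent.
Nothing is assumed about the law of $F$ or its dependence on these variables.

The GS-FPCA method of Gataric \cite{Gat} fits the measurements (i) by least
squares, using the sample mean and the first $m$ principal components of the
data (ii). The main result of that paper, \cite[Theorem~2]{Gat}, is a
high-probability bound on the resulting error. Our aim is to prove this bound
by elementary means and without quoting any of the estimates it rests on.

The statement must first be repaired, because it is false as printed. The
factor $(qr_1)^{-1/2}$ in its noise term has to be replaced by $r_1^{-1}$, and
its other terms have to be multiplied by $r_2/r_1$, where $r_1\le r_2$ are the
Riesz constants of $\{\psi_k\}$. The second change is void for orthonormal
sampling, and it can be avoided for every Riesz basis by weighting the
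least-squares problem. Section~\ref{sec:examples} shows that both changes are
needed. In all other respects our Theorem~\ref{thm:main} is at least as strong
as the printed statement.

\subsection{Motivation and relation to previous work}

The only earlier proof that we know of is the one in \cite{Gat}. It reaches the
empirical principal subspace in two stages, through the eigenspace of the
discretized population covariance. The first stage uses the Galerkin
eigenvalue and eigenfunction estimates of Babu\v{s}ka and Osborn \cite{BO}. The
second uses the Davis--Kahan theorem \cite{DK}, Weyl's inequality and the
covariance bound of Koltchinskii and Lounici \cite{KL}. Further results are
quoted for the sample mean \cite{JLO}, the reconstruction \cite{AHP} and the
measurement noise \cite{HKZ}.

Our main simplification is to dispense with the intermediate eigenspace. The
identity \eqref{eq:key} below displays the discretization error and the
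sampling error side by side, and taking norms in it bounds both at once. No
individual eigenfunctions are compared, no rate of convergence for eigenvalues
is needed, and the resolution $p$ does not have to pass an unspecified
threshold. The three probabilistic estimates are then obtained from one lemma.

The techniques themselves are classical. The identity is a Sylvester equation
of the kind used by Davis and Kahan \cite{DK}. Without sampling error it gives
a version of Saad's bound for Ritz vectors, which Stewart \cite{Ste} extended
to eigenspaces. The use of the population gap alone follows Yu, Wang and
Samworth \cite{YWS}. For other analyses of functional PCA from discretized
data, see \cite{AW,BPRR}.

The least-squares estimate in Lemma~\ref{lem:gs} is known in substance from
Adcock, Hansen and Poon \cite{AHP} and from Berger, Gr\"ochenig and Matz
\cite{BGM}, who compare the plain and weighted reconstructions. Our proof of it
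uses the plane geometry behind Kato's identity $\|T\|=\|I-T\|$ for nontrivial
projections, which Xu and Zikatanov \cite{XZ} applied to Galerkin methods. Mula
and Somacal \cite[Theorem~3.5]{MS} recently simplified the proof of a related
bound for a given subspace and exact data. Lemma~\ref{lem:tail} is a form of
the inequality of Laurent and Massart \cite{LM}, and the net argument is
standard \cite{Ver}. The two triangle inequalities in the final step are those
of \cite{Gat}. We prove all of these ingredients in the form that we use.

Sections~\ref{sec:gs} and \ref{sec:fpca} state the lemmas on generalized
sampling (GS) and on functional principal component analysis (FPCA).
Section~\ref{sec:main} states the theorem and compares it with the printed one.
Section~\ref{sec:examples} contains the counterexamples, and
Section~\ref{sec:disc} their consequences. The proofs are in
Appendix~\ref{app}. Table~\ref{tab} lists the subspaces involved.

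\begin{table}[ht]
\centering
\begin{tabular}{c|ccl}
Subspace & Dimension & Projection & Role\\ \hline
$\Fq$ & $q$ & $Q$ & span of the measurement functions\\
$\Gp$ & $p$ & $G$ & space containing the training data\\
$\Em$ & $m$ & $E$ & leading eigenspace of the covariance of $P$\\
$\Eh$ & $m$ & $\hat E$ & leading eigenspace of the sample covariance\\ \hline
\end{tabular}
\caption{The four subspaces and the abbreviations for their orthogonal
projections.}
\label{tab}
\end{table}

\section{Generalized Sampling (GS)}\label{sec:gs}

For finite-dimensional subspaces $\cU,\cV\subseteq\cH$, put
\[
\cos\angle(\cU,\cV):=\min_{u\in\cU,\ \|u\|=1}\|Q_{\cV}u\|,\qquad
\sin\angle(\cU,\cV):=\|Q_{\cV^\perp}Q_{\cU}\|,
\]
so that $\cos^2+\sin^2=1$. If $\dim\cU=\dim\cV$, the cosine is the least
singular value of the square matrix of inner products between orthonormal bases
of $\cU$ and $\cV$. In that case the angle is symmetric in its arguments.

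As in \cite[(6)]{Gat}, the Riesz constants $r_1,r_2>0$ satisfy
\begin{equation}\label{eq:riesz}
r_1\|b\|\le\Bigl\|\sum_kb_k\psi_k\Bigr\|\le r_2\|b\|,\qquad b\in\ell_2.
\end{equation}
Define $S:\cH\to\CC^q$ by $Sf:=(\ip{f}{\psi_k})_{k=1}^q$. The adjoint
$S^*b=\sum_{k\le q}b_k\psi_k$ has range $\Fq$, and its singular values lie in
$[r_1,r_2]$. Therefore
\begin{equation}\label{eq:S}
r_1\|Qf\|\le\|Sf\|\le r_2\|Qf\|,\qquad
\|(SS^*)^{-1/2}Sf\|=\|Qf\|,\qquad \|(SS^*)^{-1/2}\|\le r_1^{-1}.
\end{equation}
Given data $y\in\CC^q$ and a subspace $\cV$, we minimize $\|M(y-Sv)\|$ over
$v\in\cV$. We treat two weights $M$ together, each with its own constant
$\kappa$:
\begin{equation}\label{eq:weights}
\text{plain: } M=I,\ \ \kappa:=r_2/r_1;\qquad\qquad
\text{weighted: } M=(SS^*)^{-1/2},\ \ \kappa:=1.
\end{equation}
The estimator of \cite{Gat} is the plain one. For $y=Sf$, the weighted
minimizer is characterized by $\ip{Qv}{u}=\ip{Qf}{u}$ for all $u\in\cV$, which
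is the definition of GS in \cite[Section~2]{Gat}. The two agree when $r_1=r_2$,
but not in general.

\begin{lemma}\label{lem:gs}
Let $\dim\cV=m$ and $c:=\cos\angle(\cV,\Fq)>0$. For each $y\in\CC^q$ the
minimizer $Ny\in\cV$ is unique. There is an orthogonal projection $\Pi$ on
$\CC^q$ of rank at most $m$, determined by $\cV$, $S$ and $M$, such that
\[
\|N(Sh+w)-h\|\le\frac{\kappa\|Q_{\cV^\perp}h\|+r_1^{-1}\|\Pi w\|}{c}
\qquad\text{for all }h\in\cH,\ w\in\CC^q.
\]
\end{lemma}

\subsection{Generalized sampling with random noise}

When the noise is Gaussian, $\|\Pi W\|$ is controlled by the following
inequality. We will apply the same inequality to the training set.

\begin{lemma}\label{lem:tail}
Let $X$ be a centred Gaussian vector in $\CC^k$, and let $\omega\ge0$ and
$\nu>0$. Suppose that $\EE(\mathrm{Re}\ip{X}{v})^2\le\omega$ for all unit
vectors $v$, and that $\EE\|X\|^2\le\nu\omega$. Then, for $t>0$ and either
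sign,
\begin{equation}\label{eq:tail}
\PP\bigl\{\pm(\|X\|^2-\EE\|X\|^2)>2\omega(\sqrt{\nu t}+t)\bigr\}\le e^{-t}.
\end{equation}
In particular, $\|X\|\le\sqrt\omega\,(\sqrt\nu+\sqrt{2t})$ with probability at
least $1-e^{-t}$.
\end{lemma}

\section{Functional Principal Component Analysis (FPCA)}\label{sec:fpca}

Let $\mu$ be the mean of $P$, and let $Kv:=\EE[\ip{v}{F_1-\mu}(F_1-\mu)]$ be
its covariance operator. This operator is positive and compact, with
eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and orthonormal eigenfunctions
$\phi_1,\phi_2,\ldots$. Put $\Em:=\mathrm{span}\{\phi_1,\ldots,\phi_m\}$ and
\[
g:=\lambda_m-\lambda_{m+1},\qquad \Lambda:=\lambda_1+\tilde\sigma^2 .
\]
We assume throughout that $g>0$, as the hypotheses of \cite{Gat} also require.
The effect of discretization is measured by
\[
\epsilon_p:=\max_{j\le m}\|(I-G)\phi_j\|,\qquad
\epsilon_p':=\|(I-G)\mu\|,\qquad \beta_p:=\|K(I-G)\|.
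\]
Here $\beta_p\le\lambda_1$, and $\beta_p\to0$ as $p\to\infty$ because $K$ is
compact.

\subsection{Empirical high-resolution functional principal components}

The $Y_i$ are i.i.d.\ Gaussian with mean $G\mu$ and covariance
\[
\Sigma:=GLG,\qquad\text{where } L:=K+\tilde\sigma^2I,
\]
so that $\|\Sigma\|\le\Lambda$. Their sample mean and sample covariance are
\[
\hat\mu_p:=\frac1n\sum_{i=1}^nY_i,\qquad
\hat\Sigma v:=\frac1n\sum_{i=1}^n\ip{v}{Y_i-\hat\mu_p}(Y_i-\hat\mu_p).
\]
Let $\hat\lambda_1\ge\cdots\ge\hat\lambda_p\ge0$ be the eigenvalues of
$\hat\Sigma$ on $\Gp$, with orthonormal eigenvectors
$\hat\phi_1^p,\ldots,\hat\phi_p^p$ chosen measurably. For $m\le p$, put
$\Eh:=\mathrm{span}\{\hat\phi_1^p,\ldots,\hat\phi_m^p\}$. The next lemma is
deterministic, and it is the heart of the argument.

\begin{lemma}\label{lem:angle}
For every $p\ge m$ and every realization of the training set,
\[
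\sin\angle(\Em,\Eh)\le\Bigl(1+\frac{\beta_p}{g}\Bigr)\sqrt m\,\epsilon_p
+\frac{2\|\hat\Sigma-\Sigma\|}{g}.
\]
\end{lemma}

For $\delta\in[2e^{-n},1)$ and $\delta'\in(0,1)$, define
\[
\rho:=\sqrt{\frac pn}+\sqrt{\frac1n\log\frac2\delta},\qquad
\bar\epsilon:=\epsilon_p'+\sqrt\Lambda\,\biggl(\sqrt{\frac pn}
+\sqrt{\frac2n\log\frac1{\delta'}}\biggr).
\]
The second quantity is the $\bar\epsilon_{pn\delta'}$ of \cite{Gat}.

\begin{lemma}\label{lem:sample}
Let $n\ge p$. Then
\begin{itemize}
\item[$(a)$] $\|\hat\Sigma-\Sigma\|\le40\Lambda\rho$ with probability at least
$1-\delta$;
\item[$(b)$] $\|\hat\mu_p-\mu\|\le\bar\epsilon$ with probability at least
$1-\delta'$.
\end{itemize}
\end{lemma}

\section{GS-FPCA reconstruction method}\label{sec:main}

For either weight in \eqref{eq:weights}, the GS-FPCA estimator is
\begin{equation}\label{eq:est}
\hat F:=\hat\mu_p+\operatorname*{argmin}_{v\in\Eh}
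\bigl\|M(SF+W-S\hat\mu_p-Sv)\bigr\|.
\end{equation}
With $M=I$ this is exactly the estimator in \cite[(17)--(19)]{Gat}. We write
\[
s:=\sin\angle(\Em,\Fq),\qquad
\varepsilon:=\Bigl(1+\frac{\beta_p}{g}\Bigr)\sqrt m\,\epsilon_p
+\frac{80\Lambda\rho}{g},\qquad
\tau:=\bigl(2m+2\log(1/\delta'')\bigr)^{1/2}.
\]

\begin{theorem}\label{thm:main}
Let $m\le p\le n$, $\delta\in[2e^{-n},1)$ and $\delta',\delta''\in(0,1)$, and
suppose that $s+\varepsilon<1$. There is an event of probability at least
$1-\delta-\delta'-\delta''$ on which, for every $F$, the estimator
\eqref{eq:est} is unique and satisfies
\begin{equation}\label{eq:main}
\|\hat F-F\|\le
\frac{\kappa\bigl(\|Q_{\Em^\perp}(F-\mu)\|+\varepsilon\|F-\mu\|
+\bar\epsilon\bigr)+\sigma\tau\,r_1^{-1}}{\sqrt{1-(s+\varepsilon)^2}} .
\end{equation}
\end{theorem}

To compare this with \cite[Theorem~2]{Gat}, put
\[
\tilde\epsilon:=C\epsilon_p\sqrt{\frac m2}
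+\frac{2\tilde C\sqrt m\,\Lambda\rho}{g-C\lambda_m^2\epsilon_p^2}.
\]
That theorem asserts, for $M=I$ and suitable constants $C,\tilde C,p_0$, that
the hypotheses
\begin{equation}\label{eq:hyp}
n\ge p\ge\max\{p_0,m\},\qquad
g>C\lambda_m^2\epsilon_p^2+2\tilde C\Lambda\rho,\qquad s<1-\tilde\epsilon
\end{equation}
imply, with probability at least $1-\delta-\delta'-\delta''$,
\begin{equation}\label{eq:printed}
\|\hat F-F\|\le
\frac{\|Q_{\Em^\perp}(F-\mu)\|+\tilde\epsilon\|F-\mu\|+\bar\epsilon
+\sigma\tau\,(qr_1)^{-1/2}}{1-s-\tilde\epsilon}.
\end{equation}
In this notation, Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor}
Let $\tilde C=40$. Take either $C=\sqrt2\,(1+\lambda_1/g)$ and $p_0=m$, or
$C=2\sqrt2$ and $p_0$ so large that $\beta_p\le g$ for all $p\ge p_0$. Under
\eqref{eq:hyp}, with probability at least $1-\delta-\delta'-\delta''$,
\[
\|\hat F-F\|\le
\frac{\kappa\bigl(\|Q_{\Em^\perp}(F-\mu)\|+\tilde\epsilon\|F-\mu\|
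+\bar\epsilon\bigr)+\sigma\tau\,r_1^{-1}}{1-s-\tilde\epsilon}.
\]
\end{corollary}

Suppose that $\kappa=1$, which covers orthonormal sampling and also the
weighted estimator for any Riesz basis. Then the corollary gives
\eqref{eq:printed} exactly as printed if $\sigma=0$, if $r_1\ge q$, or if the
variance of each $W_k$ is taken to be $\sigma^2r_1/q$ instead of $\sigma^2$.

Theorem~\ref{thm:main} improves on this form in three ways. The sampling term
in $\varepsilon$ has no factor $\sqrt m$, the denominator is larger, and
neither the threshold $p_0$ nor the middle condition in \eqref{eq:hyp} is
assumed.

\section{Examples}\label{sec:examples}

We now show that \eqref{eq:printed} fails for every choice of $C,\tilde C,p_0$
that does not depend on $n$. Both examples use $m=1$, $\tilde\sigma=0$ and
$\delta=\delta'=\delta''=1/10$, so \eqref{eq:printed} would be allowed to fail
with probability at most $3/10$.

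Let $P$ be the law of $\xi\varphi_1$ with $\xi\sim N(0,1)$, and fix
$p\ge\max\{p_0,1\}$. Then $g=1$ and $\epsilon_p=\epsilon_p'=0$. For $n\ge2$ we
have $\hat{\mathcal E}_1^p=\mathcal E_1=\CC\varphi_1$ almost surely, and
$\hat\mu_p$ lies on this line. Thus $\hat F$ is just the least-squares fit from
$\CC\varphi_1$. In both examples $\varphi_1\in\Fq$, so $s=0$. Finally,
$\rho,\tilde\epsilon,\bar\epsilon\to0$ as $n\to\infty$, so \eqref{eq:hyp} holds
for all large $n$.

\subsection{The noise term}\label{sub:noise}

Let $\psi_k=r\varphi_k$, so that $r_1=r_2=r$, and take $\sigma>0$ and
$F\sim P$. Then $\hat F-F=r^{-1}W_1\varphi_1$ for every $q$. As $n\to\infty$,
the right-hand side of \eqref{eq:printed} tends to $\sigma\tau(qr)^{-1/2}$,
where $\tau^2=2+2\log10<6.7$. Since $|W_1|^2/\sigma^2$ is exponential with mean
one, the probability that \eqref{eq:printed} fails tends to
\[
\PP\{|W_1|^2>\sigma^2\tau^2r/q\}=e^{-\tau^2r/q}.
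\]
This exceeds $1/2$ whenever $q\ge10r$. In particular, the printed bound fails
for ten orthonormal measurements.

If $P$ is instead the law of $\sum_{j\le m}\xi_j\varphi_j$ with i.i.d.\
standard normal $\xi_j$, and $q\ge m$, $p\ge m$, $n>m$, the same computation
gives $\hat F-F=r^{-1}\sum_{j\le m}W_j\varphi_j$. Hence the order
$\sigma\sqrt m/r_1$ in \eqref{eq:main} is attained.

The factor $q^{-1/2}$ appears to come from a normalization in
\cite[Section~2.1]{Gat}. For a design matrix $A$ with $q$ rows, the usual
regression bound with this factor controls $q^{-1/2}\|Ax\|$, where $x$ is the
coefficient error, and it is applied there as if it controlled $\|Ax\|$. The
discrepancy in the power of $r_1$ is only a matter of convention: it disappears
if \eqref{eq:riesz} is written with squared norms.

\subsection{The condition number}

Return to $m=1$. Let $\sigma=0$, $q\ge2$, $r>1$ and $F=\varphi_2$, and set
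\[
\psi_1=\frac{r(\varphi_1+r\varphi_2)}{\sqrt{1+r^2}},\qquad
\psi_2=\frac{r\varphi_1-\varphi_2}{\sqrt{1+r^2}},\qquad
\psi_k=\varphi_k\quad(k\ge3).
\]
This basis is orthogonal, with $r_1=1$ and $r_2=r$. Up to a common factor,
$S\varphi_1=(r,r,0,\ldots,0)$ and $S\varphi_2=(r^2,-1,0,\ldots,0)$. Plain least
squares therefore gives
\[
\hat F=\tfrac12(r-r^{-1})\,\varphi_1,\qquad
\|\hat F-F\|=\tfrac12(r+r^{-1})>1 .
\]
The right-hand side of \eqref{eq:printed} tends to $1$, so for large $n$ the
printed bound fails almost surely. The example also shows that the factor
$\kappa=r_2/r_1$ in \eqref{eq:main} is optimal to within a factor of two.

\section{Discussion and future work}\label{sec:disc}

The noiseless rates derived in \cite{Gat} survive, with constants that may
depend on $r_2/r_1$. For $\sigma>0$, the term $\sigma\sqrt{m/q}$ in those rates
has to be read as $\sigma\sqrt m$. No other estimator can restore the decay in
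$q$. Indeed, if $F$ in Section~\ref{sub:noise} is independent of the noise and
the training set, the data depend on it only through the single number
$r\ip{F}{\varphi_1}+W_1$.

Gaussianity enters the proof only through Lemma~\ref{lem:tail}, so any
estimates for the sample mean, the sample covariance and $\Pi W$ can be
substituted in other models. Like the original theorem, ours does not cover the
sparse and ridge-regularized variants of GS-FPCA.

\appendix
\section{Proofs of theoretical results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:gs}]
Put $B:=MS$, and let $a:=r_1$ in the plain case and $a:=1$ in the weighted
case. By \eqref{eq:S},
\[
\|Bv\|\ge ac\|v\|\quad(v\in\cV),\qquad \|B\|\le\kappa a,\qquad
\|M\|\le a/r_1 .
\]
Thus $B$ is injective on $\cV$, and $Ny$ is the unique element of $\cV$ for
which $BNy$ is the orthogonal projection of $My$ onto $B\cV$. So $N$ is linear,
has rank at most $m$, and satisfies $ac\|Ny\|\le\|My\|$. If $\Pi$ is the
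orthogonal projection onto $(\ker N)^\perp$, then
$\|Nw\|=\|N\Pi w\|\le\|\Pi w\|/(r_1c)$.

It remains to bound $e:=h-NSh$, which we may assume to be nonzero. Choose a
unit vector $u\in\cV$ with $|\ip{u}{e}|=\|Q_{\cV}e\|$. Since $Be\perp Bu$,
Pythagoras' theorem gives, for every $z\in\CC$,
\[
ac\le\|Bu\|\le\|B(u-ze)\|\le\kappa a\|u-ze\|.
\]
The minimum of $\|u-ze\|^2$ over $z$ is
$1-\|Q_{\cV}e\|^2/\|e\|^2=\|Q_{\cV^\perp}e\|^2/\|e\|^2$. As
$Q_{\cV^\perp}e=Q_{\cV^\perp}h$, we conclude that
$\|e\|\le(\kappa/c)\|Q_{\cV^\perp}h\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
The case $\omega=0$ is trivial, so we rescale to $\omega=1$. Diagonalizing the
real covariance matrix of $X$ shows that $\|X\|^2$ has the law of
$\sum_ia_i\xi_i^2$, where the $\xi_i$ are i.i.d.\ $N(0,1)$, $0\le a_i\le1$ and
$\sum_ia_i\le\nu$. For $|x|<1/2$,
\[
\log\EE e^{x(\xi_1^2-1)}=-x-\tfrac12\log(1-2x)
=\sum_{j\ge2}\frac{(2x)^j}{2j}\le\frac{x^2}{1-2|x|}.
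\]
Take $x=\pm\theta a_i$ with $0<\theta<1/2$ and sum over $i$. By Markov's
inequality, the logarithm of the probability in \eqref{eq:tail} is at most
$\nu\theta^2/(1-2\theta)-2\theta(\sqrt{\nu t}+t)$. This equals $-t$ at
$\theta=\sqrt t/(\sqrt\nu+2\sqrt t)$. The last assertion follows from
$\nu+2\sqrt{\nu t}+2t\le(\sqrt\nu+\sqrt{2t})^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
Put $\eta:=\|\hat\Sigma-\Sigma\|$, and let $R:=G-\hat E$ be the projection onto
$\mathrm{span}\{\hat\phi_j^p:m<j\le p\}$. Since $I-\hat E=(I-G)+R$,
\begin{equation}\label{eq:split}
\sin\angle(\Em,\Eh)\le\|(I-G)E\|+\|RE\|,
\end{equation}
and $\|(I-G)E\|\le\sqrt m\,\epsilon_p$ by the Cauchy--Schwarz inequality. If
$p=m$, then $R=0$ and we are done, so let $p>m$.

From $R=RG$ we get $RL=R\Sigma+RK(I-G)$. Since $E$ commutes with $L$ and $R$
commutes with $\hat\Sigma$, it follows that
\begin{equation}\label{eq:key}
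(RE)L=\hat\Sigma(RE)+R(\Sigma-\hat\Sigma)E+RK(I-G)E .
\end{equation}
On $\Em$ the operator $L$ has an inverse of norm
$(\lambda_m+\tilde\sigma^2)^{-1}$, and on the range of $R$ the operator
$\hat\Sigma$ has norm $\hat\lambda_{m+1}$. Taking norms in \eqref{eq:key}
therefore gives
\[
(\lambda_m+\tilde\sigma^2)\|RE\|\le\hat\lambda_{m+1}\|RE\|+\eta
+\beta_p\sqrt m\,\epsilon_p .
\]
By counting dimensions, the span of $\hat\phi_1^p,\ldots,\hat\phi_{m+1}^p$
contains a unit vector $v\perp\Em$. As $v\in\Gp$,
\[
\hat\lambda_{m+1}\le\ip{\hat\Sigma v}{v}\le\ip{Lv}{v}+\eta
\le\lambda_{m+1}+\tilde\sigma^2+\eta .
\]
The last two displays and $\|RE\|\le1$ yield
$g\|RE\|\le2\eta+\beta_p\sqrt m\,\epsilon_p$. Substituting this into
\eqref{eq:split} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
$(a)$ Put $\Delta:=\hat\Sigma-\Sigma$ and fix a unit vector $v\in\Gp$. The
variables $\ip{Y_i-G\mu}{v}$ are i.i.d.\ centred Gaussians of variance
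$\ip{\Sigma v}{v}\le\Lambda$. Subtracting their average, which is an orthogonal
projection of rank $n-1$ in $\CC^n$, produces the vector
$X:=(\ip{Y_i-\hat\mu_p}{v})_{i=1}^n$. It satisfies
\[
\|X\|^2=n\ip{\hat\Sigma v}{v},\qquad \EE\|X\|^2=(n-1)\ip{\Sigma v}{v},
\]
and Lemma~\ref{lem:tail} applies with $\omega=\Lambda$ and $\nu=n$. Hence, with
probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:onev}
|\ip{\Delta v}{v}|\le\Lambda\bigl(2\sqrt{t/n}+(2t+1)/n\bigr).
\end{equation}

Let $\mathcal N$ be a maximal $1/4$-separated subset of the unit sphere of
$\Gp\cong\mathbb R^{2p}$. The open balls of radius $1/8$ about its points are
disjoint and lie in a ball of radius $9/8$, so $|\mathcal N|\le9^{2p}$. Choose
a unit vector $u\in\Gp$ with $|\ip{\Delta u}{u}|=\|\Delta\|$, and then
$v\in\mathcal N$ with $\|u-v\|\le1/4$. Then
$|\ip{\Delta v}{v}|\ge\|\Delta\|-2\|\Delta\|\|u-v\|\ge\|\Delta\|/2$.

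For $t:=2p\log9+\log(2/\delta)$, the bound \eqref{eq:onev} holds on all of
$\mathcal N$ with probability at least $1-\delta$. Put
$x:=\bigl((p+\log(2/\delta))/n\bigr)^{1/2}$. Then $t+\frac12\le5nx^2$ and
$x\le\min\{\sqrt2,\rho\}$, so on this event
\[
\|\Delta\|\le2\Lambda\bigl(2\sqrt5\,x+10x^2\bigr)
\le(4\sqrt5+20\sqrt2)\Lambda x\le40\Lambda\rho .
\]

$(b)$ The vector $\hat\mu_p-G\mu\in\Gp$ is centred Gaussian with covariance
$\Sigma/n$. Apply Lemma~\ref{lem:tail} with $\omega=\Lambda/n$, $\nu=p$ and
$t=\log(1/\delta')$, and add $\|G\mu-\mu\|=\epsilon_p'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $c:=\cos\angle(\Eh,\Fq)$. If $c>0$, let $N$ and $\Pi$ be given by
Lemma~\ref{lem:gs} for $\cV=\Eh$, and otherwise let $\Pi:=0$. The projection
$\Pi$ is a function of the training set, so it is independent of $W$.
Conditionally on the training set, Lemma~\ref{lem:tail} applies to $\Pi W$ with
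$\omega=\sigma^2/2$, $\nu=2m$ and $t=\log(1/\delta'')$. It gives
$\|\Pi W\|\le\sigma(\sqrt m+\sqrt t)\le\sigma\tau$ with probability at least
$1-\delta''$. Together with Lemmas~\ref{lem:angle} and \ref{lem:sample}, this
shows that
\[
\sin\angle(\Em,\Eh)\le\varepsilon,\qquad
\|\hat\mu_p-\mu\|\le\bar\epsilon,\qquad \|\Pi W\|\le\sigma\tau
\]
all hold on an event of probability at least $1-\delta-\delta'-\delta''$. This
event does not involve $F$.

On this event, $\|(I-E)\hat E\|=\|(I-\hat E)E\|\le\varepsilon$, because both
subspaces have dimension $m$. Inserting $I=E+(I-E)$, we obtain
\begin{align*}
\|(I-Q)\hat E\|&\le\|(I-Q)E\|+\|(I-E)\hat E\|\le s+\varepsilon,\\
\|(I-\hat E)(F-\hat\mu_p)\|&\le\|(I-E)(F-\mu)\|+\varepsilon\|F-\mu\|
+\bar\epsilon .
\end{align*}
The first line says that $c\ge\sqrt{1-(s+\varepsilon)^2}>0$. With
$h:=F-\hat\mu_p$ we have $\hat F-F=N(Sh+W)-h$, so Lemma~\ref{lem:gs} and the
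second line give \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For either choice of constants, $1+\beta_p/g\le C/\sqrt2$. By \eqref{eq:hyp},
$0<g-C\lambda_m^2\epsilon_p^2\le g$. Hence
$\varepsilon\le\tilde\epsilon<1-s$. Now apply Theorem~\ref{thm:main} and the
inequality $\sqrt{1-x^2}\ge1-x$ for $0\le x\le1$.
\end{proof}

\end{document}
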